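\documentclass[]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{property}{Property}

\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bone}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{The Least Possible Bias in Estimating the Bounds of the\\ Truncated Normal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the parent normal distribution is known, the bounds of a truncated normal distribution have uniform minimum variance unbiased estimators. Borchert, Michael and Saunders recently built these into estimating equations for all four parameters. In this work, we determine how much of the unbiasedness any method can keep once the parent is unknown. Let the four parameters range over a compact set with nonempty interior. We show that neither bound has an unbiased estimator at any sample size $n$, and that the smallest worst-case bias among estimators with bounded mean squared error is
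$$\exp\left\{-\left(\tfrac{1}{16}+o(1)\right)n^{3/2}\log^2 n\right\}.$$
If the $p$th absolute moment of the error is bounded instead, $1\le p<\infty$, the constant is $1/(8p)$. The constant does not depend on the parameter set, and it is attained by an explicit estimator with the same limiting distribution as the estimator for a known parent. For estimators confined to a fixed, sufficiently large compact interval, the answer changes to $\exp\{-n^{1+o(1)}\}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The sample maximum always underestimates an upper truncation bound, and the removal of its bias has a long history. For a known parent distribution the bias can be removed exactly, which leads to uniform minimum variance unbiased (UMVU) estimators \cite{Tate,Morimoto,BarLev}. For an unknown smooth parent, Robson and Whitlock \cite{Robson} reduce the bias to any fixed power of $1/n$ by combining the largest order statistics, at the price of a larger limiting variance. For a truncated exponential family with an unknown natural parameter, Akahira and Ohyauchi \cite{AkahiraOhyauchi,Akahira} give second order expansions of bias-adjusted maximum likelihood estimators. Recently, Borchert, Michael and Saunders \cite{Borchert} estimated all four parameters of the truncated normal distribution by solving the UMVU formulas for the bounds jointly with a regression on the order statistics. Their bound estimators converge at rate $n$ to a centered exponential law, which is also the limit of the UMVU estimators.

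Thus, in \cite{Borchert}, the limiting distribution of the UMVU estimator survives the estimation of the parent. This raises the question of whether its unbiasedness can be made to survive as well and, if not, how nearly. The question matters whenever many estimates are averaged, for instance over the sources in the forensic setting that motivates \cite{Borchert}, because averaging reduces variance and leaves bias in place.

The corrections cited above give polynomially small bias, and we know of no earlier lower bound for this problem. Nonexistence of unbiased estimators is known in related settings, such as censored samples \cite{vanZwet}. Doss and Sethuraman \cite{Doss} show that, when no unbiased estimator exists, driving the bias to zero drives the variance to infinity, but their result concerns a fixed experiment and gives no rate. Quantitative trade-offs between bias and variance have been obtained in nonparametric and high-dimensional models \cite{Derumigny}.

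In this paper, we find the least possible bias, including the constant in its exponent. Let $\bTheta$ be a compact parameter set with nonempty interior, let $\tau_u$ be the upper bound, and let $1\le p<\infty$. Our main result is that
\begin{equation}\label{eqn:main}
\inf\Big\{\sup_{\btheta\in\bTheta}|\E_{\btheta}\hat\tau-\tau_u| \;:\; \sup_{\btheta\in\bTheta}\E_{\btheta}|\hat\tau-\tau_u|^p\le1\Big\}
=\exp\left\{-\left(\frac{1}{8p}+o(1)\right)n^{3/2}\log^2n\right\},
\end{equation}
where the infimum is over all estimators based on $n$ observations. The lower bound still holds if the $p$th moment is allowed to grow exponentially in $n$. The upper bound is attained by an estimator within $O(n^{-3/2})$, in $L^p$, of the UMVU estimator for a known parent. The limiting distribution in \cite{Borchert} is therefore compatible with a bias smaller than every exponential $e^{-Mn}$, but not with zero bias. We also show that the power $3/2$ requires estimators that occasionally take very large values. If the estimates are confined to a compact set, the power drops to $1$.

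Several of the ingredients are known. The leading term of our estimator is a ratio of convolutions, the classical form of an unbiased estimator in an exponential family \cite{RoyMitra}. Cancelling bias by extrapolation is a standard device, reviewed in \cite{Chang}. Chebyshev polynomials give both the estimator and the lower bound in the work of Wu and Yang \cite{WuYang} on support size, and our Lemma \ref{lemma:transfer} is a stability estimate for analytic continuation in the spirit of \cite{Demanet}. What is particular to truncation is the obstruction. An unbiased estimator would have to use values of the sufficient statistic that lie one observation beyond its range, and \eqref{eqn:main} measures how well those values can be imitated from inside the range.

Section \ref{sec:methods} gives the notation and constructs the estimator. Section \ref{sec:fixed} treats a fixed sample size and shows that no unbiased estimator exists. Section \ref{sec:asymptotic} proves the two halves of \eqref{eqn:main} and then considers bounded estimators. Section \ref{sec:conclusion} concludes. The properties of densities and polynomials used in the proofs are established in the appendices.

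\section{Truncated Normal Distribution and the Extrapolated Estimator}
\label{sec:methods}

Let $X_1,\dots,X_n$ be independent $\text{TN}(\mu,\sigma,\tau_l,\tau_u)$ variables. Their density $f_{\btheta}$ is proportional to $\exp\{-(x-\mu)^2/(2\sigma^2)\}$ on $[\tau_l,\tau_u]$, and their distribution function is $F_{\btheta}$. The order statistics are $X_{n:1}\le\dots\le X_{n:n}$. Throughout, $\btheta=(\mu,\sigma,\tau_l,\tau_u)$ ranges over a compact set $\bTheta\subset\{\sigma>0,\ \tau_l<\tau_u\}$ with nonempty interior in $\mathbb{R}^4$. The maximal bias of an estimator is
$$B(\hat\tau)=\sup_{\btheta\in\bTheta}|\E_{\btheta}\hat\tau-\tau_u|,$$
taken to be infinite if $\hat\tau$ fails to be integrable for some $\btheta\in\bTheta$. Changing the sign of the data exchanges the two bounds, so every result below also holds for $\tau_l$. We write $\|\cdot\|_p$ for the $L^p$ norm. The letter $C$ denotes a positive constant that does not depend on $n$ and may change from one occurrence to the next.

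\subsection{The Estimator for a Known Parent Distribution}

For known $\mu$ and $\sigma$, the UMVU estimator of $\tau_u$ \cite{Morimoto} used in \cite{Borchert} is
\begin{equation}\label{eqn:oracle}
\tau_n^\circ=X_{n:n}+\frac{F_{\btheta}(X_{n:n})-F_{\btheta}(X_{n:1})}{(n-1)f_{\btheta}(X_{n:n})}.
\end{equation}
The fraction depends on $\btheta$ only through $\mu$ and $\sigma$. Given $X_{n:n}=x$, it has mean $F_{\btheta}(x)/(nf_{\btheta}(x))$. Its expectation is therefore $\int_{\tau_l}^{\tau_u}F_{\btheta}^n=\tau_u-\E_{\btheta}X_{n:n}$, which confirms that $\tau_n^\circ$ is unbiased.

\subsection{The Distribution of the Inner Observations}

Put $m=n-2$, $D=X_{n:n}-X_{n:1}$ and $\psi(y)=(y,y^2)$. Apply the map $x\mapsto(X_{n:n}-x)/D$ to the $m$ observations other than the two extremes, and call the results $Y_1,\dots,Y_m$. Given the extremes, these are independent with density $e^{\eta\cdot\psi(y)}/Z(\eta)$ on $[0,1]$, where
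$$\eta=\left(\frac{D(X_{n:n}-\mu)}{\sigma^2},\,-\frac{D^2}{2\sigma^2}\right)\quad\text{and}\quad Z(\eta)=\int_0^1e^{\eta\cdot\psi(y)}dy.$$
We write $\E_\eta$ and $\Prob_\eta$ for this conditional law. As $\bTheta$ is compact, $D\le H$ and $|\eta|\le H$ for a constant $H$.

A change of variables in \eqref{eqn:oracle} gives $\tau_n^\circ=X_{n:n}+DZ(\eta)/(n-1)$. With $S=\sum_{i=1}^m\psi(Y_i)$, we consider estimators
\begin{equation}\label{eqn:form}
\hat\tau=X_{n:n}+\frac{D}{n-1}\,g(S),\qquad\text{for which}\qquad \hat\tau-\tau_n^\circ=\frac{D}{n-1}\{g(S)-Z(\eta)\}.
\end{equation}
It is therefore enough to estimate $Z(\eta)$ with small bias and small error, uniformly over $|\eta|\le H$.

For $N\ge3$, let $h_N$ be the density on $\mathbb{R}^2$ of $\sum_{i=1}^N\psi(y_i)$ when $y$ is uniform on $[0,1]^N$, in the version given by \eqref{eqn:polar}. Then $S$ has density $e^{\eta\cdot s}h_m(s)/Z(\eta)^m$, and
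\begin{equation}\label{eqn:identity}
Z(\eta)=Z(\eta)^{-m}\int e^{\eta\cdot s}h_{m+1}(s)\,ds.
\end{equation}
If $h_m$ were positive wherever $h_{m+1}$ is, then $g=h_{m+1}/h_m$ would be unbiased. However, $h_{m+1}$ has the larger support. To measure the distance from the edge of the support, define
$$V_N(s)=s_2-s_1^2/N,\qquad V=V_m,\qquad W(s)=s_1-s_2.$$
When $s=\sum_{i=1}^N\psi(y_i)$, we have $V_N(s)=\sum(y_i-\bar y)^2$ and $W(s)=\sum y_i(1-y_i)$.

\subsection{Extrapolation from the Interior}

The part of \eqref{eqn:identity} near or beyond the edge will be moved inward and then recovered by extrapolation. Take a measurable set $A\subset\{h_{m+1}>0\}$, a point $c\in[0,1]^2$, an interval $I=[\alpha,\beta]\subset(0,1)$ and an integer $d\ge1$. Write
$$s_\lambda=(1-\lambda)s+\lambda mc,$$
and suppose that $h_m(s_\lambda)>0$ for all $s\in A$ and $\lambda\in I$. The map $s\mapsto s_\lambda$ is a bijection of the plane, so a function $\gamma_\lambda\ge0$ is defined by
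$$\gamma_\lambda(s_\lambda)=\frac{h_{m+1}(s)}{(1-\lambda)^2h_m(s_\lambda)}\quad\text{for }s\in A,\qquad \gamma_\lambda(s_\lambda)=0\quad\text{for }s\notin A.$$
By a change of variables,
\begin{equation}\label{eqn:moved}
\E_\eta\gamma_\lambda(S)=Z(\eta)^{-m}\int_Ae^{\eta\cdot s_\lambda}h_{m+1}(s)\,ds.
\end{equation}
We want the right side at $\lambda=0$. For $0\le i\le d$, take the Chebyshev nodes and Lagrange weights
\begin{equation}\label{eqn:nodes}
\lambda_i=\frac{\alpha+\beta}{2}-\frac{\beta-\alpha}{2}\cos\frac{i\pi}{d},\qquad w_i=\prod_{k\ne i}\frac{\lambda_k}{\lambda_k-\lambda_i},
\end{equation}
and set
$$g[A,c,I,d]=\sum_{i=0}^dw_i\gamma_{\lambda_i},\qquad \Lambda(I,d)=\sum_{i=0}^d|w_i|.$$

\subsection{The Extrapolated Estimator}
\label{sec:estimator}

Fix $1\le p<\infty$, let $m\ge32$, and put
$$\epsilon=(\log m)^{-1/2},\qquad d=\left\lceil\frac{(1-\epsilon)\,m^{3/2}\log m}{4p}\right\rceil.$$
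Let $G=\{V\ge1,\ W\ge1/2\}$. The rest of $\{h_{m+1}>0\}$ is split into two sets, each with its own target point:
\begin{align*}
A_1&=\{h_{m+1}>0,\ W\ge1/2,\ V<1\}, & c^{(1)}&=(\epsilon/8,\ \epsilon/16), & \kappa_1&=1+\epsilon,\\
A_2&=\{h_{m+1}>0,\ W<1/2\}, & c^{(2)}&=(1/2,\ 3/8), & \kappa_2&=4.
\end{align*}
Let $I_j=[\kappa_j/m,\,1-1/m]$. The extrapolated estimator $\tilde\tau_n$ is \eqref{eqn:form} with $g=g_0+g_1+g_2$, where
$$g_0=\ind_G\,\frac{h_{m+1}}{h_m}\qquad\text{and}\qquad g_j=g[A_j,c^{(j)},I_j,d]\quad(j=1,2).$$
All denominators are positive by Properties \ref{prop:lower} and \ref{prop:segments} in Appendix \ref{app:density}. The estimator is location and scale equivariant. It depends on $p$ but not on $\bTheta$.

\section{Properties of the Bias for a Fixed Sample Size}
\label{sec:fixed}

All of the lower bounds compare two values of $\tau_u$ along one curve of parent distributions. Subtracting the two biases eliminates the estimator on the samples that are possible under both values.

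Fix an interior point $\btheta_0$ of $\bTheta$, and let $\E$ and $\Prob$ refer to $\btheta_0$. An increasing affine change of the data multiplies $B$ by a constant, so we may assume that $\btheta_0=(\mu_0,\sigma_0,0,1)$. For small $t$, multiplying the parent density by $e^{tx^2}$ and normalizing gives a normal density with parameters $(\mu_t,\sigma_t)$ close to $(\mu_0,\sigma_0)$. Hence there are $t_0,u_0\in(0,1)$ such that $(\mu_t,\sigma_t,0,v)\in\bTheta$ whenever $|t|\le t_0$ and $u_0\le v\le1$.

Fix $u\in[u_0,1)$ and an estimator $\hat\tau$ with $B(\hat\tau)<\infty$. Define
$$R=\sum_{i=1}^nX_i^2\in[0,n]\qquad\text{and}\qquad
U=\begin{cases}1-u,&X_{n:n}\le u,\\ 1-\hat\tau,&X_{n:n}>u.\end{cases}$$
The bias of $\hat\tau$ at $(\mu_t,\sigma_t,0,v)$ equals
$$\frac{\E[(\hat\tau-v)\ind\{X_{n:n}\le v\}e^{tR}]}{\E[\ind\{X_{n:n}\le v\}e^{tR}]},$$
and the denominator is at most $e^n$. Subtracting the numerator at $v=1$ from the numerator at $v=u$ gives
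\begin{equation}\label{eqn:laplace}
|\E[Ue^{tR}]|\le2e^nB(\hat\tau),\qquad|t|\le t_0.
\end{equation}
On the other hand, whatever the estimator,
\begin{equation}\label{eqn:forced}
U=1-u>0\quad\text{on the event }\{R\le u^2\}.
\end{equation}

\begin{theorem}\label{thm:none}
For every $n\ge1$, no estimator of $\tau_u$ is unbiased on $\bTheta$.
\end{theorem}

\begin{proof}
If $B(\hat\tau)=0$, differentiating in \eqref{eqn:laplace} gives $\E[UR^k]=0$ for all $k\ge0$. By the Weierstrass theorem, the finite signed measure $A\mapsto\E[U\ind\{R\in A\}]$ on $[0,n]$ is zero. By \eqref{eqn:forced}, it gives $[0,u^2]$ the mass $(1-u)\Prob(R\le u^2)>0$, a contradiction.
\end{proof}

To make this argument quantitative, \eqref{eqn:laplace} is transferred from exponentials to polynomials.

\begin{lemma}\label{lemma:transfer}
There is a constant $C$, depending only on $t_0$, such that for every integer $d\ge n$ and every real polynomial $q$ of degree at most $d$,
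$$|\E[Uq(R)]|\le C^d\max_{[0,n]}|q|\,\left\{\left(\frac dn\right)^dB(\hat\tau)+\left(\frac nd\right)^d\E|U|\right\}.$$
\end{lemma}

\begin{proof}
Let $M_k=\E[U(R/n)^k]$. For $0\le x\le1$, Taylor's theorem and \eqref{eqn:laplace} with $t=t_0x$ give
$$\left|\sum_{k<2d}\frac{M_k(nt_0)^k}{k!}x^k\right|\le2e^nB(\hat\tau)+\frac{e^nn^{2d}}{(2d)!}\E|U|\le C^d\left\{B(\hat\tau)+\left(\frac nd\right)^{2d}\E|U|\right\}.$$
By Property \ref{prop:coefficients}, each coefficient of the polynomial on the left is at most $6^{2d}$ times the right side in absolute value. For $k\le d$ we have $k!/(nt_0)^k\le t_0^{-d}(d/n)^d$, and so
$$|M_k|\le C^d\{(d/n)^dB(\hat\tau)+(n/d)^d\E|U|\}.$$
Finally, write $q(nx)=\sum_{k\le d}a_kx^k$. Then $\E[Uq(R)]=\sum a_kM_k$, and Property \ref{prop:coefficients} gives $\sum|a_k|\le6^d\max_{[0,n]}|q|$.
\end{proof}

\section{Asymptotic Properties of the Bias}
\label{sec:asymptotic}

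\subsection{Lower Bound}

Lemma \ref{lemma:transfer} will be applied to a polynomial for which the event in \eqref{eqn:forced} dominates $\E[Uq(R)]$. This event has probability about $n^{-n/2}$, so a bound on the $p$th moment allows $|U|$ to be about $n^{n/(2p)}$ just outside it. A Chebyshev polynomial of degree $k$ can favor the event by a factor of about $e^{2k/\sqrt n}$. Equating the two suggests $k\approx n^{3/2}\log n/(4p)$. A second factor, of lower degree, will suppress the typical values of $R$.

\begin{theorem}\label{thm:lower}
Let $1\le p<\infty$. Suppose that the estimators $\hat\tau_n$ satisfy $\E_{\btheta_0}|\hat\tau_n|^p\le\exp\{o(n\log n)\}$ at some interior point $\btheta_0$ of $\bTheta$. Then
$$B(\hat\tau_n)\ge\exp\left\{-\left(\frac1{8p}+o(1)\right)n^{3/2}\log^2n\right\}.$$
\end{theorem}

\begin{proof}
We may assume $B(\hat\tau_n)<\infty$ and use the notation of Section \ref{sec:fixed}, with $u$ fixed. The hypothesis gives $\|U\|_p\le\exp\{o(n\log n)\}$.

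The density $f_{\btheta_0}$ is bounded above and away from zero on $[0,1]$. The event $\{R\le x\}$ lies in a Euclidean ball of radius $\sqrt x$, and for $x\le n$ it contains the cube $[0,\sqrt{x/n}]^n$. Therefore
\begin{equation}\label{eqn:smallball}
\Prob(R\le x)\le C^n(x/n)^{n/2}\quad(x>0),\qquad \Prob(R\le x)\ge C^{-n}(x/n)^{n/2}\quad(0<x\le n).
\end{equation}
By Property \ref{prop:fejer}, there is a polynomial $K$ of degree at most $\sqrt n$ with $0\le K(x)\le\min\{1,4/x\}$ on $[0,n]$ and $K\ge1/3$ on $[0,1]$. By \eqref{eqn:smallball},
\begin{equation}\label{eqn:damping}
\E K(R)^n\le\Prob(R\le4)+\sum_{i\ge1}4^{-(i-1)n}\,\Prob(R\le4^{i+1})\le C^nn^{-n/2}.
\end{equation}
With $T_k$ the Chebyshev polynomial of degree $k$, take
$$q(x)=T_k\left(1+\frac{2(u^2-x)}{n-u^2}\right)K(x)^n,\qquad k=\left\lceil\frac{n^{3/2}\log n}{4pu^3}\right\rceil.$$

On $[u^2,n]$ the Chebyshev factor has absolute value at most one. H\"older's inequality, the bound $K\le1$ and \eqref{eqn:damping} give
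\begin{equation}\label{eqn:outside}
|\E[Uq(R)\ind\{R>u^2\}]|\le\|U\|_p\,\{\E K(R)^n\}^{1-1/p}\le\exp\left\{\left(\frac1{2p}-\frac12+o(1)\right)n\log n\right\}.
\end{equation}
On $[0,u^2]$ we have $q\ge0$. On $[0,u^2-u^4]$ the argument of $T_k$ is at least $1+2u^4/n$, so \eqref{eqn:chebyshev} gives $q\ge\frac12\,3^{-n}(1+2u^2/\sqrt n)^k$ there. Together with \eqref{eqn:forced} and \eqref{eqn:smallball}, this yields
\begin{equation}\label{eqn:inside}
\E[Uq(R)\ind\{R\le u^2\}]\ge\exp\left\{\left(\frac1{2pu}-\frac12+o(1)\right)n\log n\right\}.
\end{equation}
As $u<1$, \eqref{eqn:inside} dominates \eqref{eqn:outside}. Hence $\E[Uq(R)]\ge n^{-n}$ for large $n$.

The degree of $q$ is at most $d=k+\lceil n^{3/2}\rceil=(1+o(1))k$, and $\max_{[0,n]}|q|\le T_k(3)\le6^d$. Lemma \ref{lemma:transfer} gives
$$n^{-n}\le C^d\{(d/n)^dB(\hat\tau_n)+(n/d)^d\E|U|\}.$$
Here
$$d\log(d/n)=(1+o(1))\frac{n^{3/2}\log^2n}{8pu^3},$$
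while each of $C^d$, $n^n$ and $\E|U|$ is at most $\exp\{O(n^{3/2}\log n)\}$. The term containing $\E|U|$ is thus negligible, and $B(\hat\tau_n)\ge\exp\{-(1+o(1))\,d\log(d/n)\}$. Since $u$ can be taken arbitrarily close to $1$, the theorem follows.
\end{proof}

The proofs of Theorems \ref{thm:none} and \ref{thm:lower} never vary $\tau_l$, so knowledge of the other bound does not help.

\subsection{Attainment of the Lower Bound}

Two lemmas are needed for $\tilde\tau_n$. The first controls the bias left by an extrapolation, and the second controls the error of $g(S)$.

\begin{lemma}\label{lemma:bias}
Whenever $g[A,c,I,d]$ is defined and $|\eta|\le H$,
$$\left|\E_\eta\, g[A,c,I,d](S)-Z(\eta)^{-m}\int_Ae^{\eta\cdot s}h_{m+1}(s)\,ds\right|\le C^m\Lambda(I,d)\left(\frac{Cm}d\right)^d,$$
where $C$ depends only on $H$.
\end{lemma}

\begin{proof}
Put $z(s)=\eta\cdot(mc-s)$, so that $|z(s)|\le Cm$ on $A$. By \eqref{eqn:moved}, the difference equals
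$$Z(\eta)^{-m}\int_A\Big\{\sum_{i=0}^dw_ie^{\lambda_iz(s)}-1\Big\}e^{\eta\cdot s}h_{m+1}(s)\,ds.$$
Bound the expression in braces by Property \ref{prop:weights}. What remains is at most $Z(\eta)\le C$ by \eqref{eqn:identity}.
\end{proof}

\begin{lemma}\label{lemma:error}
For the function $g$ of Section \ref{sec:estimator}, $\|g(S)-Z(\eta)\|_p=O(m^{-1/2})$ under $\Prob_\eta$, uniformly over $|\eta|\le H$.
\end{lemma}

\begin{proof}
The supports of $h_m$ and $h_{m+1}$ lie in $[0,m+1]^2$, and $e^{\eta\cdot s}/Z(\eta)^m\le C^m$ on this square.

First consider $g_0$. For a constant $a\in(0,1)$, let
$$G_a=\{V\ge a^2m,\ W\ge am\},$$
which is contained in $G$ for large $m$. By Property \ref{prop:bulk} and Hoeffding's inequality,
$$\E_\eta\big[|g_0(S)-Z(\eta)|^p\ind\{S\in G_a\}\big]=O(m^{-p/2}).$$
By \eqref{eqn:consequences}, $g_0\le C^m$ everywhere and $\Prob_\eta(S\notin G_a)\le(Ca)^m$ for large $m$, with $C$ independent of $a$. The contribution of $\{S\notin G_a\}$ to the $p$th moment is thus at most $C^{pm}(Ca)^m$. This is at most $2^{-m}$ if $a$ is chosen small enough.

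Next consider $g_j$ for $j=1,2$, and let $\gamma_\lambda$ be formed from $A_j$ and $c^{(j)}$, with $\lambda\in I_j$. Property \ref{prop:segments}, the bound $1-\lambda\ge1/m$ and \eqref{eqn:moved} give
$$\gamma_\lambda\le(C/\epsilon)^m\qquad\text{and}\qquad\E_\eta\gamma_\lambda(S)\le C^mm^{-jm/2}.$$
Hence $\|\gamma_\lambda(S)\|_p\le(C/\epsilon)^mm^{-jm/(2p)}$. Also, $(1-\epsilon)\sqrt{\kappa_j}\le j-\epsilon/2$ for both values of $j$. Property \ref{prop:weights} then gives
\begin{equation}\label{eqn:Lambda}
\log\Lambda(I_j,d)\le2d\sqrt{\frac{\kappa_j}m}\,\big(1+O(1/m)\big)\le\left(j-\frac\epsilon2\right)\frac{m\log m}{2p}+O(\log m).
\end{equation}
By the triangle inequality,
$$\|g_j(S)\|_p\le(C/\epsilon)^mm^{-\epsilon m/(4p)}=\exp\left\{m\left(O(\log\log m)-\frac{\sqrt{\log m}}{4p}\right)\right\},$$
which is at most $2^{-m}$ for large $m$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $1\le p<\infty$ and let $\tilde\tau_n$ be the corresponding extrapolated estimator. Then
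$$B(\tilde\tau_n)\le\exp\left\{-\left(\frac1{8p}-o(1)\right)n^{3/2}\log^2n\right\}
\qquad\text{and}\qquad
\sup_{\btheta\in\bTheta}\big(\E_{\btheta}|\tilde\tau_n-\tau_n^\circ|^p\big)^{1/p}=O(n^{-3/2}).$$
Moreover, $nf_{\btheta}(\tau_u)(\tilde\tau_n-\tau_u)\rightsquigarrow1-\mathcal{E}$, where $\mathcal{E}$ is standard exponential. If $p\ge2$, then $\E_{\btheta}(\tilde\tau_n-\tau_u)^2=\mathbb{V}_{\btheta}(\tau_n^\circ)+O(n^{-3})$ uniformly on $\bTheta$.
\end{theorem}

\begin{proof}
The sets $G$, $A_1$ and $A_2$ are disjoint and cover $\{h_{m+1}>0\}$. The expectation $\E_\eta g_0(S)$ is exactly the part of \eqref{eqn:identity} that comes from $G$. By Lemma \ref{lemma:bias} and \eqref{eqn:Lambda},
\begin{equation}\label{eqn:conditional}
\sup_{|\eta|\le H}|\E_\eta g(S)-Z(\eta)|\le e^{O(m\log m)}\left(\frac{Cm}d\right)^d=\exp\left\{-\left(\frac1{8p}-o(1)\right)m^{3/2}\log^2m\right\}.
\end{equation}
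Now condition on the extremes in \eqref{eqn:form}. As $\tau_n^\circ$ is unbiased, \eqref{eqn:conditional} gives the first claim. Lemma \ref{lemma:error} gives the second.

For the limiting distribution, $nf_{\btheta}(\tau_u)(\tau_u-X_{n:n})\rightsquigarrow\mathcal{E}$, and $nf_{\btheta}(\tau_u)(\tau_n^\circ-X_{n:n})\to1$ in probability by \eqref{eqn:oracle}. Since $n(\tilde\tau_n-\tau_n^\circ)\to0$ in probability, Slutsky's theorem applies.

Finally, $\tau_n^\circ-\tau_u$ is a uniformly bounded function of the extremes. By \eqref{eqn:conditional}, the cross term $\E_{\btheta}[(\tau_n^\circ-\tau_u)(\tilde\tau_n-\tau_n^\circ)]$ is smaller than every power of $1/n$. For $p\ge2$ we have $\E_{\btheta}(\tilde\tau_n-\tau_n^\circ)^2=O(n^{-3})$, which gives the last claim.
\end{proof}

The densities $f_{\btheta}$ are bounded away from zero on their supports, uniformly on $\bTheta$, so $\|\tau_n^\circ-\tau_u\|_p=O(1/n)$ uniformly. Thus $\tilde\tau_n$ meets the constraint in \eqref{eqn:main} for large $n$, and Theorems \ref{thm:lower} and \ref{thm:upper} together prove \eqref{eqn:main}.

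\subsection{Bounded Estimators}

An estimator that takes its values in a fixed compact set, as in the asymptotic theory of \cite{Borchert}, cannot come close to \eqref{eqn:main}. A bounded estimator can still improve on any given exponential rate.

\begin{theorem}\label{thm:bounded}
\textup{(a)} If the estimators $\hat\tau_n$ are bounded uniformly in $n$, then there is a constant $C$ such that $B(\hat\tau_n)\ge\exp\{-Cn\log n\log\log n\}$ for large $n$.

\textup{(b)} For every $M>0$ there are estimators $\hat\tau_n$ and a constant $C_M$ such that, for large $n$, $B(\hat\tau_n)\le e^{-Mn}$ and $|\hat\tau_n-X_{n:n}|\le C_M/n$ almost surely under every $\btheta\in\bTheta$.
\end{theorem}

\begin{proof}
(a) Use the notation of Section \ref{sec:fixed}, where now $|U|\le C$. Let $\nu=2u^{-2}\log n$. Under the law whose density with respect to $\Prob$ is proportional to $e^{-\nu R}$, the observations are still independent. The event $\{X_{n:n}>u\}$ then has probability at most
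$$\frac{ne^{-\nu u^2}}{\E e^{-\nu X_1^2}}\le\frac{C\sqrt\nu}{n}\to0.$$
Off this event $U=1-u$. For large $n$, therefore,
$$\E[Ue^{-\nu R}]\ge\tfrac12(1-u)\E e^{-\nu R}\ge\tfrac12(1-u)e^{-\nu n}.$$
Let $d=\lceil e^2\nu n\rceil$, and let $q$ be the Taylor polynomial of $e^{-\nu x}$ at zero of degree $d-1$. On $[0,n]$ its error is at most $(\nu n)^d/d!\le e^{-d}$. Hence $\max_{[0,n]}|q|\le2$, and $\E[Uq(R)]\ge e^{-d}$ for large $n$. As $d/n\to\infty$, Lemma \ref{lemma:transfer} gives $B(\hat\tau_n)\ge C^{-d}(n/d)^d$. The claim follows because $d$ is of order $n\log n$.

(b) Let $L\ge1$ be an integer and $a\in(0,1)$. Put $A=\{h_{m+1}>0\}\setminus G_a$ and $I=[1/8,1/2]$, and use \eqref{eqn:form} with
$$g=\ind_{G_a}\,\frac{h_{m+1}}{h_m}+g[A,c^{(2)},I,Lm].$$
For $s\in A$, $\lambda\in I$ and $m\ge32$, \eqref{eqn:c2} and Property \ref{prop:lower} give $h_m(s_\lambda)\ge128^{-m}/m$, so $g$ is defined for large $m$. Property \ref{prop:weights} gives $\Lambda(I,Lm)\le3^{Lm}$. By Lemma \ref{lemma:bias}, the bias is at most $C^m(C/L)^{Lm}$, with $C$ independent of $a$ and $L$. Choose $L$ so that this is at most $e^{-Mn}$.

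By \eqref{eqn:consequences}, the second term of $g$ is at most $3^{Lm}(Ca)^m$ in absolute value for large $m$, with $C$ absolute. Choose $a$ so that this is at most one. The first term is bounded almost everywhere, uniformly for large $m$, by Property \ref{prop:bulk}. Thus $|\hat\tau_n-X_{n:n}|\le C_M/n$.
\end{proof}

Consider any compact interval whose interior contains $[\tau_l,\tau_u]$ for all $\btheta\in\bTheta$. By Theorem \ref{thm:bounded}, the least maximal bias among estimators with values in that interval is $\exp\{-n^{1+o(1)}\}$.

\section{Conclusion}
\label{sec:conclusion}

This work determined how far the unbiased estimation of a truncation bound extends to an unknown parent normal distribution, on a compact parameter set with nonempty interior. Exact unbiasedness is lost at every sample size. Under a bound on the mean squared error, the logarithm of the least maximal bias is asymptotic to $-n^{3/2}\log^2n/16$. Attaining this rate adds only $O(n^{-3})$ to the mean squared error of the UMVU estimator for a known parent, and accepting an exponentially large variance does not improve the constant.

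The rates are asymptotic, and the bounds in Lemma \ref{lemma:error} take effect only for very large $n$. The estimator $\tilde\tau_n$ shows that the lower bound is sharp, and no claim is made about its behavior in small samples. For bounded estimators, the exponent has been determined only up to the logarithmic factors in Theorem \ref{thm:bounded}, and its exact order remains open.

\appendix

\section{The Density of the Sufficient Statistic}
\label{app:density}

Let $N\ge3$. For $s$ with $V_N(s)>0$, put $\bar y=s_1/N$ and $r=\sqrt{V_N(s)}$, and write $\bone=(1,\dots,1)\in\mathbb{R}^N$. The points $y$ with $\sum\psi(y_i)=s$ are the points $\bar y\bone+r\omega$, where $\omega$ is a unit vector orthogonal to $\bone$. Let $\Omega$ be the set of such $\omega$ for which $\bar y\bone+r\omega\in[0,1]^N$, and let $|\Omega|$ be its $(N-2)$-dimensional surface measure. Since $dy=N^{-1/2}r^{N-2}\,ds_1\,dr\,d\omega$,
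\begin{equation}\label{eqn:polar}
h_N(s)=\frac{r^{N-3}|\Omega|}{2\sqrt N}.
\end{equation}
We set $h_N(s)=0$ if $V_N(s)\le0$. Note that $h_N(s)>0$ implies $s\in[0,N]^2$ and $0\le W(s)\le N/4$.

\subsection{Bounds Near the Edge of the Support}

\begin{property}\label{prop:upper}
There is an absolute constant $C$ such that, for $m\ge3$, $N\in\{m,m+1\}$ and $h_N(s)>0$,
$$h_N(s)\le C^m\min\left\{\sqrt{\frac{V(s)+3}m},\ \frac{W(s)+1}m\right\}^m.$$
\end{property}

\begin{proof}
The unit sphere in $\mathbb{R}^{N-1}$ has area at most $C^NN^{-N/2}$. Hence \eqref{eqn:polar} gives $h_N\le C^N\{(V_N+1)/N\}^{N/2}$.

Next, consider the points $(\bar y+a)\bone+(r+b)\omega$ with $0\le a\le1/N$, $0\le b\le N^{-1/2}$ and $\omega\in\Omega$. They form a set of volume
$$N^{-1/2}|\Omega|\int_0^{N^{-1/2}}(r+b)^{N-2}db\ge N^{-1/2}|\Omega|\,\frac{r^{N-3}}{2N}=\frac{h_N(s)}N.$$
Each such point is within $\ell^1$ distance $2$ of $y=\bar y\bone+r\omega$. In turn, $y$ is within $\ell^1$ distance $\sum\min\{y_i,1-y_i\}\le2W$ of a vertex of the cube. The set is therefore covered by $2^N$ balls in $\ell^1$, each of volume $(4W+4)^N/N!$. This gives $h_N\le C^N\{(W+1)/N\}^N$.

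To combine the two bounds, note that $V_N\le V+2$ and $(W+1)/N\le1$ on $\{h_N>0\}$.
\end{proof}

The lower bound uses the following result on sections of a cube.

\begin{lemma}[Result from \cite{Vaaler}]\label{lemma:vaaler}
If $E$ is a $k$-dimensional linear subspace of $\mathbb{R}^N$, then $E\cap[-1/2,1/2]^N$ has $k$-dimensional volume at least one.
\end{lemma}

\begin{property}\label{prop:lower}
If $m\ge3$, $V(s)>0$ and $W(s)\ge1/2$, then
$$h_m(s)\ge\frac{\rho(s)^m}m,\qquad\text{where}\qquad\rho(s)=\min\left\{\sqrt{\frac{V(s)}m},\ \frac{W(s)}{2m}\right\}.$$
\end{property}

\begin{proof}
Take $N=m$. The identity $V+W=m\bar y(1-\bar y)$ shows that $\bar y\in[\rho,1-\rho]$ and $r^2\le m/4$. Consider the function $\sum y_i(1-y_i)$ on the polytope $\{y\in[\rho,1-\rho]^m:\sum y_i=s_1\}$. At $\bar y\bone$ it equals $V+W>W$. At a vertex, at least $m-1$ coordinates lie in $\{\rho,1-\rho\}$, so it is at most $m\rho+1/4\le W$. It therefore equals $W$ at some point $y^0$ of the polytope. Then $\sum\psi(y_i^0)=s$, and we may write $y^0=\bar y\bone+r\omega^0$.

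Let $Q$ be the set of $z\in[-\rho,\rho]^m$ orthogonal to both $\bone$ and $\omega^0$. By Lemma \ref{lemma:vaaler}, its $(m-2)$-dimensional volume is at least $(2\rho)^{m-2}$. For $z\in Q$, put
$$\omega(z)=\frac{r\omega^0+z}{\sqrt{r^2+|z|^2}}.$$
The point $\bar y\bone+r\omega(z)$ lies on the segment from $\bar y\bone$ to $y^0+z$, and both ends are in the cube. Hence $\omega(z)\in\Omega$. The map $z\mapsto\omega(z)$ is injective with Jacobian $r(r^2+|z|^2)^{-(m-1)/2}$, and $|z|^2\le m\rho^2\le r^2$. Thus
$$|\Omega|\ge2^{-(m-1)/2}(2\rho/r)^{m-2}\ge(\rho/r)^{m-2}.$$
By \eqref{eqn:polar}, $h_m(s)\ge\rho^{m-2}/(2r\sqrt m)\ge\rho^m/m$.
\end{proof}

On $G$, the minimum in Property \ref{prop:upper} is at most $6\rho$. Off $G_a$, it is at most $2a$ once $m\ge a^{-2}$. For an absolute constant $C$, it follows that
\begin{equation}\label{eqn:consequences}
h_{m+1}\le C^mh_m\ \text{ on }G,\qquad\max\{h_m,h_{m+1}\}\le(Ca)^m\ \text{ off }G_a\text{ when }m\ge a^{-2}.
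\end{equation}

\begin{property}\label{prop:segments}
Let $m\ge32$, $j\in\{1,2\}$, $s\in A_j$ and $\kappa_j/m\le\lambda\le1$, and form $s_\lambda$ with $c=c^{(j)}$. Then, for an absolute constant $C$,
$$h_{m+1}(s)\le C^mm^{-jm/2}\qquad\text{and}\qquad h_{m+1}(s)\le(C/\epsilon)^mh_m(s_\lambda).$$
\end{property}

\begin{proof}
First let $s$ be any point with $h_{m+1}(s)>0$, and let $\lambda\le1$ satisfy $\lambda m\ge\kappa>1$. As $V_{m+1}(s)>0$, we have $s_2-2ys_1+my^2\ge-y^2$ for every real $y$. Hence
\begin{align*}
V(s_\lambda)&=\min_y\left\{(1-\lambda)(s_2-2ys_1+my^2)+\lambda m(c_2-2yc_1+y^2)\right\}\\
&\ge\lambda m\min_y\left\{c_2-2yc_1+(1-1/\kappa)y^2\right\}=\lambda m\left(c_2-\frac{\kappa c_1^2}{\kappa-1}\right).
\end{align*}
Also, $W(s_\lambda)=(1-\lambda)W(s)+\lambda m(c_1-c_2)$. In particular, for $c=c^{(2)}$ and $\lambda m\ge4$,
\begin{equation}\label{eqn:c2}
V(s_\lambda)\ge\lambda m/24\qquad\text{and}\qquad W(s_\lambda)\ge\lambda m/8.
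\end{equation}

For $j=2$, Property \ref{prop:upper} gives $h_{m+1}(s)\le C^mm^{-m}$. By \eqref{eqn:c2}, $V(s_\lambda)\ge1/6$ and $W(s_\lambda)\ge1/2$. Property \ref{prop:lower} then gives $h_m(s_\lambda)\ge(4m)^{-m}/m$, as required.

For $j=1$, put $b=\min\{m^{-1/2},W(s)/m\}$. Property \ref{prop:upper} gives $h_{m+1}(s)\le(Cb)^m$. Since $\epsilon\le1$ and $m\epsilon\ge8$, the formulas above give
$$V(s_\lambda)\ge\frac\epsilon{16}-\frac{(1+\epsilon)\epsilon}{64}\ge\frac\epsilon{32},\qquad
W(s_\lambda)\ge\min\left\{W(s),\frac{m\epsilon}{16}\right\}\ge\max\left\{\frac12,\frac{\epsilon W(s)}{16}\right\}.$$
Thus $\rho(s_\lambda)\ge\epsilon b/32$, and Property \ref{prop:lower} completes the proof.
\end{proof}

\subsection{The Ratio Away from the Edge}

The next property is a form of the saddlepoint approximation \cite{BNCox}.

\begin{property}\label{prop:bulk}
Fix $a\in(0,1)$ and $H$. There is a constant $C$ such that, for large $m$, almost every $s\in G_a$ and all $|\eta|\le H$,
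$$\left|\frac{h_{m+1}(s)}{h_m(s)}-Z(\eta)\right|\le C\left(m^{-1/2}+\left|\frac sm-\E_\eta\psi(Y_1)\right|\right).$$
\end{property}

\begin{proof}
The densities $e^{\zeta\cdot\psi}/Z(\zeta)$, $\zeta\in\mathbb{R}^2$, form a minimal regular exponential family. The mean map of such a family is a diffeomorphism onto the interior of the convex support \cite{BN}, which here is $\{x:x_1^2<x_2<x_1\}$. For $s\in G_a$, the point $s/m$ lies in a fixed compact subset of this open convex set. Hence the solution $\zeta$ of $\E_\zeta\psi(Y_1)=s/m$ lies in a fixed compact set, and
$$|Z(\zeta)-Z(\eta)|\le C|s/m-\E_\eta\psi(Y_1)|.$$
If $\pi_N$ is the density of $\sum_{i=1}^N\psi(Y_i)$ under $\zeta$, then $h_{m+1}(s)/h_m(s)=Z(\zeta)\pi_{m+1}(s)/\pi_m(s)$. It remains to show that $\pi_{m+1}(s)/\pi_m(s)=1+O(m^{-1/2})$. The following estimates are uniform in $\zeta$.

Let $\chi$ and $\Sigma$ be the characteristic function and covariance matrix of $\psi(Y_1)-\E_\zeta\psi(Y_1)$. The eigenvalues of $\Sigma$ are bounded above and away from zero. On a small fixed ball around zero, a third order expansion of $\log\chi$ gives
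$$|\chi(\xi)^N-e^{-N\xi^t\Sigma\xi/2}|\le CN|\xi|^3e^{-N|\xi|^2/C}.$$
Van der Corput's lemma \cite[Chapter VIII]{Stein} gives $|\chi(\xi)|\le C|\xi|^{-1/2}$. Here the first derivative test is used if $|\xi_1|\ge4|\xi_2|$, and the second derivative test otherwise. Also, $|\chi|$ is jointly continuous in $(\zeta,\xi)$ and is less than one for $\xi\ne0$. Outside the ball, $|\chi|$ is therefore bounded away from one and $|\chi|^5$ has a bounded integral, so the integral of $|\chi|^N$ there is exponentially small.

By Fourier inversion, $\pi_N$ has a continuous version that is uniformly within $O(N^{-3/2})$ of the normal density with the same mean and covariance. Passing to the corresponding continuous version of $h_N$ changes it only on a null set. For $N\in\{m,m+1\}$, the point $s$ is within $\sqrt2$ of the mean. Both $\pi_m(s)$ and $\pi_{m+1}(s)$ thus equal $(2\pi m)^{-1}(\det\Sigma)^{-1/2}(1+O(m^{-1/2}))$.
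\end{proof}

\section{Polynomials and Their Properties}
\label{app:polynomials}

The Chebyshev polynomial $T_k$ satisfies $T_k(\cos\vartheta)=\cos k\vartheta$, increases on $[1,\infty)$, and obeys
\begin{equation}\label{eqn:chebyshev}
\tfrac12\left(x+\sqrt{x^2-1}\right)^k\le T_k(x)\le\left(x+\sqrt{x^2-1}\right)^k,\qquad x\ge1.
\end{equation}

\begin{property}\label{prop:coefficients}
If $q(x)=\sum_{k\le d}a_kx^k$ is real and $|q|\le1$ on $[0,1]$, then $\sum|a_k|\le6^d$.
\end{property}

\begin{proof}
V.~A.~Markov's inequality \cite{Rivlin} states that a real polynomial of degree at most $d$ bounded by one on $[-1,1]$ has $k$th derivative bounded by $T_d^{(k)}(1)$ there. After rescaling, $|a_k|\le2^kT_d^{(k)}(1)/k!$. These bounds sum to $T_d(3)\le6^d$.
\end{proof}

\begin{property}\label{prop:fejer}
There is a polynomial $K$ of degree at most $\sqrt n$ such that $0\le K(x)\le\min\{1,4/x\}$ on $[0,n]$ and $K\ge1/3$ on $[0,1]$.
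\end{property}

\begin{proof}
Let $j=\lfloor\sqrt n\rfloor$ and take the Fej\'er kernel
$$K(n\sin^2\vartheta)=\left(\frac{\sin j\vartheta}{j\sin\vartheta}\right)^2,\qquad0\le\vartheta\le\pi/2.$$
This is a polynomial of degree $j-1$ in $x=n\sin^2\vartheta$. It is at most one, and at most $n/(j^2x)\le4/x$. If $x\le1$, then $j\vartheta\le(\pi/2)j\sin\vartheta\le\pi/2$. In that case $\sin j\vartheta\ge(2/\pi)j\sin\vartheta$, so $K(x)\ge4/\pi^2>1/3$.
\end{proof}

\begin{property}\label{prop:weights}
The nodes and weights in \eqref{eqn:nodes} satisfy, for every real $z$,
$$\Lambda(I,d)\le\left(\frac{1+\sqrt{\alpha/\beta}}{1-\sqrt{\alpha/\beta}}\right)^d\qquad\text{and}\qquad
\Big|\sum_{i=0}^dw_ie^{\lambda_iz}-1\Big|\le\Lambda(I,d)\,e^{|z|}\left(\frac{e|z|}d\right)^d.$$
\end{property}

\begin{proof}
By Lagrange interpolation, $\sum w_iq(\lambda_i)=q(0)$ for every polynomial $q$ of degree at most $d$. The weight $w_i$ has sign $(-1)^i$. The polynomial $q(\lambda)=T_d((\alpha+\beta-2\lambda)/(\beta-\alpha))$ has $q(\lambda_i)=(-1)^i$, so $\Lambda(I,d)=T_d((\beta+\alpha)/(\beta-\alpha))$. The first bound now follows from \eqref{eqn:chebyshev}. For the second, take $q$ to be the Taylor polynomial of $\lambda\mapsto e^{\lambda z}$ at zero of degree $d-1$. Its error on $[0,1]$ is at most $e^{|z|}|z|^d/d!\le e^{|z|}(e|z|/d)^d$.
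\end{proof}

\end{document}
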